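# Tight Approximation Bounds for Pessimistic Interdiction of Active Special Arcs in Layered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pessimistic bilevel problem of Lopes da Silva, Sharkey, and Song, in which a leader removes arcs to minimize the number of special arcs carrying flow in a maximum flow. We consider layered networks whose $k$ special arcs are all the arcs of one level. Their method based on maximum flow interdiction is exact when that level touches the source or the sink, and we determine its worst case at every other level. For the middle level of a two-layer network with optimal value $p$, the method leaves at most $p(p+1)/2$ active arcs, which gives the ratio $\sqrt{k/2}+O(1)$. Guaranteeing fewer is NP-hard for every $p\ge2$ if parallel source arcs are permitted. Improving the ratio by an additive $k^\varepsilon$ is NP-hard with unit capacities and no parallel arcs, both with unit costs and with an unlimited budget. Unless P = NP, the polynomial-time approximation threshold for this middle level is $\Delta$ at maximum degree $\Delta\ge3$ when source and sink arcs cannot be interdicted. At fixed width $w\ge2$, with parallel source and sink arcs permitted, it is an explicit number $(2-\sqrt2)w+O(1)$. With such arcs, the threshold for every interior level of a deeper network is exactly $k/2$.

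**Keywords:** bilevel optimization • network interdiction • approximation algorithms • computational complexity

## 1. Introduction

Lopes da Silva et al. (2025) introduced an interdiction problem motivated by the disruption of human trafficking. A leader removes arcs subject to a budget, a follower routes a maximum flow, and the leader pays for each *special* arc that carries flow. In the pessimistic variant, the follower selects the maximum flow that is worst for the leader.

Their exact reformulations can exceed two hours on networks with 22 nodes. Their *MFNIP method*, which discards the capacities and solves an ordinary maximum flow network interdiction problem (MFNIP), takes a fraction of a second. They prove that it is exact when all special arcs leave the source or all enter the sink. For special arcs in an interior level they give an example with ratio $4/3$, report good computational results, and propose the method as a heuristic. We ask what the method guarantees there, and whether any efficient method can guarantee more.

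A small example shows the difficulty. Take nodes $a_1,a_2,a_3$ joined to the source, nodes $b_1,b_2,b_3$ joined to the sink, and the six special arcs $(a_i,b_j)$ with $i\le j$. Give $a_1$ a second source arc, and let all capacities be one. The leader may remove either this second arc or $(a_2,b_3)$. The MFNIP method removes $(a_2,b_3)$, after which the follower can use all five remaining special arcs. Removing the second source arc disconnects nothing, but it confines every maximum flow to the three special arcs $(a_i,b_i)$. Thus the leader can gain by making capacities tight, which the method cannot detect.

We quantify this effect for layered networks whose special arcs are all the arcs of one level. Define

$$\rho(k)=\frac{1+\sqrt{8k+1}}{4},\qquad \sigma(w)=\max_{c\in\{1,\dots,w\}}\frac{w^2-\binom c2}{2w-c}.$$

We make four contributions. The first three concern the middle level of a two-layer network.

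1. If the optimal value is $p$, the MFNIP method leaves at most $p(p+1)/2$ active arcs. Its ratio is at most $\min\{\rho(k),\Delta,\sigma(w)\}$, where $\Delta$ and $w$ are the maximum degree and width of the special level (Theorem 1). On the Type 2 test networks of Lopes da Silva et al. (2025), the ratio is at most $\sigma(5)=19/6$.

2. With parallel source arcs permitted, the bounds $p(p+1)/2$ and $\sigma(w)$ cannot be improved by any procedure that ignores capacities. Unless P = NP, no polynomial-time algorithm improves them either (Theorem 2).

3. With unit capacities and no parallel arcs, the ratios $\rho(k)-k^\varepsilon$ and, for $\Delta\ge3$, $\Delta-\varepsilon$ are NP-hard to achieve, even if the budget may be exceeded by any factor (Theorem 3). The first of these is also NP-hard to achieve within the budget when every arc has unit cost (Theorem 4).

4. For interior levels of networks with three or more layers, again with parallel source arcs permitted, no guarantee in terms of $p$ alone is possible in polynomial time unless P = NP. The best ratio is exactly $k/2$ (Theorem 5).

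Section 2 discusses related work, and Section 3 fixes notation. Section 4 proves the guarantee and its tightness, Section 5 treats unit capacities, and Section 6 treats deeper networks. Section 7 concludes.

## 2. Literature Review

### 2.1. Approximation of Interdiction Problems

Wood (1993) proved the MFNIP NP-hard by reductions from Knapsack and Clique, and Zenklusen (2010) used Clique for matching interdiction. Our Lemmas 3 and 6 build on those encodings. Burch et al. (2003) gave a pseudoapproximation for the MFNIP that may exceed the budget, and Hayrapetyan et al. (2005) obtained a similar trade-off for unbalanced cuts. Proposition 1(b) uses the Lagrangian idea behind these results. Chestnut and Zenklusen (2017) related the approximability of the MFNIP to that of Densest $k$-Subgraph.

The flow and matching values in these interdiction problems cannot increase when more arcs are removed, whereas the number of active arcs can. For the latter objective, Lopes da Silva et al. (2025) proved NP-hardness on two-layer networks with special sink arcs. We know of no earlier worst-case analysis of their method at interior levels.

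The closest work in spirit is that of Roughgarden (2006) on Braess's paradox. He embedded hard problems in worst-case networks to show that a trivial algorithm is best possible. Our lower bounds follow the same general plan.

### 2.2. Arcs in Maximum Flows and Matchings

The structure of all minimum cuts (Picard and Queyranne 1980) and of the edges in maximum bipartite matchings (Dulmage and Mendelsohn 1958, Tassa 2012) is well understood. Lemmas 1 and 4 are standard facts of this kind. It is also classical that a bipartite graph with a unique perfect matching of size $p$ has at most $p(p+1)/2$ edges, the bipartite counterpart of a theorem of Hetyei (see Lovász and Plummer 1986). Lemma 2 extends this count to arbitrary capacities, without assuming uniqueness.

Making a prescribed arc inactive resembles the partial inverse minimum cut problem (Gassner 2010). That problem minimizes the amount by which capacities change, whereas Lemma 5 concerns deletions with no budget.

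## 3. Problem Statement

### 3.1. The Pessimistic Problem on Layered Networks

A network $G$ with $L$ layers has node sets $V_0=\{s\},V_1,\dots,V_L,V_{L+1}=\{t\}$. Each arc goes from some $V_\ell$ to $V_{\ell+1}$ and belongs to *level* $\ell$. Levels $0$ and $L$ are *terminal*, and the others are *interior*. Parallel arcs are permitted only in terminal levels. The special arcs are all the arcs of one level, and $k$ is their number.

Capacities are positive integers. Interdiction costs $r_e$ are nonnegative integers or infinite, and an arc of infinite cost is *protected*. A *plan* is an arc set $F$. It is *feasible* if $r(F)\le R$, where $R$ is the budget. The budget is *nonbinding* if every plan of finite cost is feasible.

An arc of $G-F$ is *live* if it lies on an $s$-$t$ path, and *active* if it carries flow in some maximum flow. Let $\Lambda(F)$ and $P(F)$ count the live and the active special arcs, so that $P(F)\le\Lambda(F)$. Averaging maximum flows gives one that uses every active arc. The pessimistic problem is therefore

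$$\mathrm{OPT}=\min\{P(F):r(F)\le R\}.$$

For a given $F$, the value $P(F)$ is computable in polynomial time by linear programming. An algorithm has *ratio* $\alpha$ if it returns a feasible plan with $P(F)\le\alpha\,\mathrm{OPT}$.

### 3.2. The MFNIP Method

The method assigns capacity one to special arcs and infinite capacity to the others, and chooses a feasible plan that minimizes the resulting maximum flow. Each $s$-$t$ path contains exactly one special arc, so that flow value is $\Lambda(F)$. An *MFNIP plan* is thus a feasible plan minimizing $\Lambda$. We denote the minimum by $\Lambda^*$.

### 3.3. Middle-Level Instances

A *middle-level instance* has $L=2$, with level 1 special. Its special arcs form a simple bipartite graph with left side $V_1$ and right side $V_2$. We write $\Delta$ for the maximum degree of this graph and $w=\max\{|V_1|,|V_2|\}$ for its width.

The Type 2 networks of Lopes da Silva et al. (2025) have four layers of five nodes, with level 2 special and protected terminal arcs of infinite capacity. Merging the first layer into $s$ and the last into $t$ changes neither $P$ nor $\Lambda$. The result is a middle-level instance of width five, which is why we permit parallel terminal arcs.

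## 4. Theoretical Analysis of Two-Layer Networks

We first bound the number of live arcs by the number of active arcs. We then derive polynomial-time algorithms and show that the bounds are best possible.

### 4.1. A Guarantee for the MFNIP Method

We identify a cut with its source side.

**Lemma 1.** *In a layered network, a live arc $(i,j)$ is inactive if and only if some minimum cut $S$ has $i\notin S$ and $j\in S$.*

**Proof.** Every maximum flow vanishes on the arcs entering a minimum cut.

Conversely, let $(i,j)$ be live and inactive, and fix a maximum flow. Its value is positive. Call a node *loaded* if it is incident with an arc of positive flow. The network is acyclic, so in the residual network every loaded node is reachable from $t$ and can reach $s$.

On an $s$-$t$ path through $(i,j)$, take the last loaded node at or before $i$. The arcs from there to $i$ carry no flow, so $t$ reaches $i$ in the residual network. Symmetrically, $j$ reaches $s$. However, $j$ does not reach $i$, because a residual cycle through $(i,j)$ would activate that arc. Hence the set $S$ of nodes reachable from $j$ contains $s$ and excludes both $i$ and $t$. No residual arc leaves $S$, so it is a minimum cut. □

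In particular, every live terminal arc is active, as shown in Theorem 6 and Corollary 3 of Lopes da Silva et al. (2025).

**Lemma 2.** *For every plan $F$ in a middle-level instance, the values $P=P(F)$ and $\Lambda=\Lambda(F)$ satisfy*

$$\Lambda\le\min\{P(P+1)/2,\ \Delta P,\ \sigma(w)P\}.$$

**Proof.** Assume $\Lambda>0$. Let the live special arcs have $n_1$ distinct left ends and $n_2$ distinct right ends. Each of these nodes has a live terminal arc, which is active. Each is therefore incident with an active special arc. This gives $\Lambda\le\Delta n_1\le\Delta P$.

Let the undirected graph formed by the active special arcs have $c$ components. Then $c\le\min\{P,n_1,n_2\}$ and

$$P\ge n_1+n_2-c. \tag{1}$$

Choose one active arc $(a_i,b_i)$ in each component, and take a maximum flow that uses all of them. Suppose that $(a_i,b_j)$ and $(a_j,b_i)$ are both live for some $i\ne j$. They join different components, so they are inactive. Moving a small amount of flow from $(a_i,b_i)$ and $(a_j,b_j)$ onto them gives another maximum flow, a contradiction. Thus each pair of components excludes a different potential arc, and

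$$\Lambda\le n_1n_2-\binom c2. \tag{2}$$

By (1), $n_1n_2\le(P+c)^2/4$. Consequently,

$$\Lambda\le\frac{(P+c)^2}{4}-\binom c2=\frac{P(P+1)}2-\frac{(P-c)(P-c+2)}4\le\frac{P(P+1)}2.$$

Finally, (1) and (2) give

$$\frac{\Lambda}{P}\le\frac{n_1n_2-\binom c2}{n_1+n_2-c}.$$

The right side is at most $n_2$, because its denominator is at least $n_1$. Raising $n_1$ by one adds $n_2$ to the numerator and one to the denominator, so it does not decrease the fraction. The same holds with the sides exchanged. Raising both $n_1$ and $n_2$ to $w$ gives $\Lambda/P\le\sigma(w)$. □

**Theorem 1.** *In a middle-level instance with $\mathrm{OPT}=p$, every MFNIP plan $\hat F$ satisfies*

$$P(\hat F)\le\Lambda^*\le\min\{p(p+1)/2,\ \rho(k)p,\ \Delta p,\ \sigma(w)p\}.$$

**Proof.** For an optimal plan $F^*$, we have $P(\hat F)\le\Lambda^*\le\Lambda(F^*)$. Lemma 2 gives all the bounds except the second. Let $q\ge0$ be the real solution of $q(q+1)/2=k$, so that $\rho(k)=(q+1)/2$. If $p\le q$, then $p(p+1)/2\le\rho(k)p$. Otherwise, $\Lambda^*\le k=\rho(k)q\le\rho(k)p$. □

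**Remark 1.** We have $\sqrt{k/2}\le\rho(k)\le\sqrt{k/2}+1/2$. With $\theta=2-\sqrt2$,

$$\frac{w^2-\binom c2}{2w-c}=\theta w+\frac{c-(c-\theta w)^2}{2(2w-c)}.$$

Hence $\theta w\le\sigma(w)\le\theta w+1/2$, where the lower bound uses $c=\lceil\theta w\rceil$. For $w=5$, the maximum is $19/6$ and occurs at $c=4$.

### 4.2. Polynomial-Time Implementations

The MFNIP is itself NP-hard, but its guarantee is available in polynomial time in the following cases.

**Proposition 1.** *Consider middle-level instances.*

*(a) If all terminal arcs are protected, or if $w$ is fixed, an MFNIP plan can be found in polynomial time.*

*(b) For arbitrary costs and any rational $\varepsilon>0$, a plan with $r(F)\le(1+1/\varepsilon)R$ and $P(F)\le(1+\varepsilon)\Lambda^*$ can be found in polynomial time.*

**Proof.** (a) With protected terminal arcs, remove live special arcs in order of increasing cost while the budget permits. For fixed $w$, enumerate the at most $4^w$ sets of nodes to be separated from their terminals, and complete each affordable choice greedily.

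(b) If $R=0$, remove all arcs of cost zero. If some $s$-$t$ cut costs at most $R$, remove it. Otherwise, $R>0$ and $\Lambda^*\ge1$.

For $\lambda>0$, give special arcs weight $\min\{r_e,\lambda\}$ and terminal arcs weight $r_e$. Any plan together with its live special arcs separates $s$ from $t$, so a minimum-weight cut has weight at most $R+\lambda\Lambda^*$. Let $F$ consist of that cut's terminal arcs and its special arcs with $r_e\le\lambda$. Every special arc that remains live lies in the cut and has weight $\lambda$. Thus

$$r(F)+\lambda\Lambda(F)\le R+\lambda\Lambda^*.$$

The choice $\lambda=R/(\varepsilon\Lambda^*)$ gives both bounds. Try all $k$ possible values of $\Lambda^*$, and return the candidate with least $\Lambda$ among those within the enlarged budget. □

### 4.3. Tightness of the Guarantee

An instance of Knapsack has items with positive integer values $q_i$ and costs $r_i$, a budget $R$, and a target $Q$ with $1\le Q\le\sum_iq_i$. It is NP-complete to decide whether an affordable set of items has value at least $Q$ (Garey and Johnson 1979). Put $U=1+\sum_iq_i-Q$.

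For $2\le c\le w$, let $m=w-c+1$ and build the following *staircase network*.

- The left side has blocks $X_1,\dots,X_c$, and the right side has blocks $Y_1,\dots,Y_c$. Blocks $X_1$ and $Y_c$ have $m$ nodes, and the others have one.
- For $i\le j$, every node of $X_i$ has a special arc of capacity $mU+1$ to every node of $Y_j$. The arc is *diagonal* if $i=j$.
- Each node of $X_1\cup Y_c$ has a terminal arc of capacity $U$. Every other node has one of capacity $mU$.
- At one node $v\in X_1$, the source arc is replaced by an arc of capacity one together with one *item arc* of capacity $q_i$ and cost $r_i$ for each item.

All arcs other than item arcs are protected. There are $k=w^2-\binom c2$ special arcs, of which $2w-c$ are diagonal.

**Lemma 3.** *If the items removed by $F$ have total value at least $Q$, exactly the diagonal special arcs are active. Otherwise, all special arcs are active.*

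**Proof.** In the first case, the source capacity at $v$ lies between $1$ and $U$. A flow that uses precisely the diagonal special arcs saturates all source arcs, so every maximum flow saturates them. For $h\ge2$, the blocks $X_h,\dots,X_c$ send flow only to $Y_h,\dots,Y_c$, and they exhaust the sink capacity of those blocks. Hence no flow passes from $X_i$ to $Y_j$ when $i<h\le j$.

In the second case, the source capacity at $v$ exceeds $U$. A flow that uses precisely the diagonal special arcs saturates all sink arcs and leaves spare source capacity at $v$. Let $a\in X_i$ and $b\in Y_j$ with $i<j$, and choose diagonal arcs $(a,b')$ and $(a',b)$. Then

$$s,\ v,\ b',\ a,\ b,\ a',\ s$$

is a residual cycle, where we omit $v,b'$ if $a=v$. Augmenting along it activates $(a,b)$. □

Call a procedure *capacity-oblivious* if it chooses a feasible plan without reading the capacities. It may be randomized and may take unlimited time. The MFNIP method is an example.

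**Theorem 2.** *Fix $2\le c\le w$. For middle-level instances of width $w$ with $k=w^2-\binom c2$, the following hold.*

*(a) It is NP-hard to distinguish $\mathrm{OPT}=2w-c$ from $\mathrm{OPT}=k$.*

*(b) For every capacity-oblivious procedure and every $\varepsilon>0$, there is an instance with $\mathrm{OPT}=2w-c$ on which the procedure leaves at least $(1-\varepsilon)k$ active special arcs in expectation.*

*Consequently, for $p,w\ge2$, neither the bound $p(p+1)/2$ nor the ratio $\sigma(w)$ can be improved by a capacity-oblivious procedure or, unless P = NP, by a polynomial-time algorithm.*

**Proof.** Part (a) follows from Lemma 3. For (b), take $n\ge1/\varepsilon$ items of cost one, with $R=1$ and $Q=2$. Some item arc is removed with probability at most $1/n$. Give that item value two and all others value one, and apply Lemma 3.

The choice $c=w=p$ gives the two values $p$ and $p(p+1)/2$. The maximum defining $\sigma(w)$ is attained at some $c\ge2$, because $c=2$ gives $(w+1)/2>w^2/(2w-1)$. That choice of $c$ gives the ratio $\sigma(w)$. □

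Together with Proposition 1(a), this shows that $\sigma(w)$ is exactly the best polynomial-time ratio at each fixed width $w\ge2$, unless P = NP.

**Remark 2.** Favorable tie-breaking does little for the method. For $w\ge3$, take one item with $q_1=r_1=Q=R=1$, and assign cost one to a nondiagonal special arc not incident with $v$. The unique MFNIP plan removes that arc. The cycles in Lemma 3 then activate the other $k-1$ special arcs, whereas removing the item arc leaves $2w-c$.

## 5. Complexity Analysis with Unit Capacities

The reduction for Theorem 2(a) uses large numbers, parallel arcs, and a strict budget. We now show that, up to lower-order terms, the lower bound $\rho(k)$ needs none of them.

The *matching network* of a bipartite graph has one special arc per edge, one terminal arc per node, and unit capacities. Removing a terminal arc amounts to deleting its node. By flow integrality, a special arc is active exactly when its edge is *allowed*, that is, belongs to a maximum matching.

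We write $\nu$ for the matching number. By König's theorem, it equals the minimum size of a vertex cover. In particular, a maximum matching pairs every node of a minimum cover with a node outside that cover.

**Lemma 4.** *An edge $ab$ of a bipartite graph $H$ is not allowed if and only if some minimum cover contains both $a$ and $b$.*

**Proof.** Sufficiency follows from the preceding observation. If $ab$ is not allowed, then $\nu(H-a-b)=\nu(H)-2$. Add $a$ and $b$ to a minimum cover of $H-a-b$. □

For fixed $0<\varepsilon<1/2$, both reductions below produce the gap

$$\mathrm{OPT}\le\sqrt{2k}+k^\varepsilon\qquad\text{versus}\qquad\mathrm{OPT}\ge k-k^{1/2+\varepsilon}. \tag{3}$$

The quotient of these bounds is at least $\sqrt{k/2}-2k^\varepsilon$. Hardness of (3) with $\varepsilon/2$ in place of $\varepsilon$ therefore excludes any polynomial-time algorithm that has ratio $\rho(k)-k^\varepsilon$ for all large $k$, unless P = NP.

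### 5.1. Complexity with a Nonbinding Budget

**Lemma 5.** *Given a bipartite graph $K$ of maximum degree at most three, an edge $xy$, and a set $D$ of other edges, it is NP-hard to decide whether $xy$ is not allowed in $K-F$ for some $F\subseteq D$.*

**Proof.** We reduce from Monotone 3SAT, in which every clause is all positive or all negative (Gold 1978, Garey and Johnson 1979).

Start with the path $x',x,y,y'$. Add a node for each clause, adjacent to $x'$ if the clause is positive and to $y'$ otherwise. For every occurrence of a literal, add a node adjacent to its clause. Join each positive occurrence of a variable to each negative occurrence of that variable. Finally, attach a private leaf to every occurrence, and let $D$ consist of these leaf edges. The graph is bipartite, with $x$, $y'$, the positive clauses, and the negative occurrences on the left.

Suppose the formula is satisfiable. Choose one true occurrence in each clause, and let $F$ consist of their leaf edges. The nodes $x,y$, the clauses, and the unchosen occurrences form a cover of $K-F$. A matching of the same size pairs $x$ with $x'$, $y$ with $y'$, each clause with its chosen occurrence, and each unchosen occurrence with its leaf. By Lemma 4, $xy$ is not allowed.

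Conversely, suppose a minimum cover $C$ of $K-F$ contains $x$ and $y$, and fix a maximum matching. It must pair $x$ with $x'\notin C$. Every positive clause is therefore in $C$ and is matched to one of its occurrences outside $C$. The same holds for negative clauses. Occurrences outside $C$ are pairwise nonadjacent, so they can all be made true.

To reduce degrees, we use the standard splitting operation. Replace a node $z$ of degree at least four by a path $z',z^0,z''$ whose edges are not in $D$. Give two of the old edges to $z'$ and the rest to $z''$.

For any $F\subseteq D$, every old matching extends by one path edge. Conversely, a new matching becomes an old matching after dropping at most one edge, which is either a path edge or one of two old edges at $z'$ and $z''$. The dropped edge can be chosen different from $xy$. Thus $\nu$ increases by exactly one, and the status of $xy$ is unchanged. Each split preserves bipartiteness and reduces the total degree in excess of three by one. □

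**Theorem 3.** *Fix $0<\varepsilon<1/2$. On matching networks with protected terminal arcs and a nonbinding budget:*

*(a) it is NP-hard to distinguish the two cases in (3);*

*(b) for each fixed $\Delta\ge3$, it is NP-hard to achieve ratio $\Delta-\varepsilon$ on graphs of maximum degree $\Delta$.*

**Proof.** Take $K,xy,D$ from Lemma 5, with $x$ on the left, and let $3\le d\le p$. Form $H$ from $K-xy$ by adding left nodes $a_1,\dots,a_p$, right nodes $b_1,\dots,b_p$, the edges $xb_1$ and $a_py$, and the *band edges*

$$a_ib_j\qquad(0\le j-i<d).$$

The maximum degree is $d$. With $N=|E(K)|+1$, we have $k=dp-\binom d2+N$. Give the edges of $D$ cost one, protect all other arcs, and set $R=|D|$. For $0\le h\le p$, the set

$$C_h=\{a_1,\dots,a_h\}\cup\{b_{h+1},\dots,b_p\} \tag{4}$$

covers all band edges.

Fix $F\subseteq D$. A minimum cover of $K-F$ contains $x$ or $y$. Adding $C_p$ in the first case, or $C_0$ in the second, gives a cover of $H-F$. Hence $\nu(H-F)\le\nu(K-F)+p$.

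*Case 1: $xy$ is not allowed in $K-F$.* A maximum matching of $K-F$ together with all edges $a_ib_i$ attains this upper bound. Let $C$ be a minimum cover of $K-F$ containing $x$ and $y$. Then every $C\cup C_h$ is a minimum cover of $H-F$. Taking $h=i$ shows that $a_ib_j$ is not allowed when $i<j$. Therefore $P(F)\le p+N$.

*Case 2: $xy$ belongs to a maximum matching $M$ of $K-F$.* Take any sequence $1=i_1<\dots<i_m=p$ whose consecutive differences are less than $d$. Replace $xy$ in $M$ by

$$xb_1,\quad a_{i_1}b_{i_2},\ \dots,\ a_{i_{m-1}}b_{i_m},\quad a_py,$$

and add $a_ib_i$ for every $i$ outside the sequence. The resulting matching has $|M|+p$ edges, so it is maximum. The sequence $1,\dots,i,j,\dots,p$ shows that each band edge $a_ib_j$ with $i<j$ is allowed. The sequence that omits only $i$ does the same for $a_ib_i$ when $1<i<p$. Therefore $P(F)\ge k-N-2$.

For (a), take $d=p=N^{\lceil1/\varepsilon\rceil}$. Then $p\le\sqrt{2k}$, $N\le k^\varepsilon$, and $N+2\le k^{1/2+\varepsilon}$.

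For (b), take $d=\Delta$. The gap is at least $\bigl(\Delta p-\binom\Delta2-2\bigr)/(p+N)$, which exceeds $\Delta-\varepsilon$ when $p$ is a sufficiently large constant multiple of $N$. □

**Remark 3.** Exceeding the budget is useless on these instances. Hence the ratios $(1+\varepsilon)\rho(k)$ and $(1+\varepsilon)\Delta$ given by Proposition 1(b) have the best possible leading constants, whatever budget violation is tolerated. With protected terminal arcs, the greedy algorithm attains $\rho(k)$ and $\Delta$ within the budget. Being given an MFNIP plan does not help either, because $D$ is one.

### 5.2. Complexity with Unit Costs

When every arc is interdictable, the leader can attack any part of the construction. We need a gadget in which budget spent elsewhere cannot compensate for a missing clique.

Let $(V,E)$ and $2\le\kappa\le|V|$ be an instance of Clique. Put

$$g=2|E|+2,\quad W=2g\kappa+4,\quad R=\kappa W,\quad B=2R+g,\quad d=R-g\kappa+\kappa(\kappa-1)>0.$$

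Build a bipartite graph $K$ as follows. For each $v\in V$, take a left set $X_v$ of size $B+W-g$ and right sets $Y_v$ and $Z_v$ of sizes $B$ and $W$. Join $X_v$ completely to $Y_v$, and add a matching $M_v$ of $Z_v$ into $X_v$. For each $uv\in E$, add two left *edge nodes*, both joined to all of $Y_u\cup Y_v$.

The two sides $X_K$ and $Y_K$ satisfy $|Y_K|-|X_K|=g|V|-2|E|>0$. For an edge set $F$, the deficiency form of Hall's theorem gives

$$\operatorname{def}(F):=|X_K|-\nu(K-F)=\max_{S\subseteq X_K}\bigl(|S|-|\operatorname{Nb}(S)|\bigr),$$

where $\operatorname{Nb}(S)$ is the neighborhood of $S$ in $K-F$.

**Lemma 6.** *If $(V,E)$ has a $\kappa$-clique, then $\operatorname{def}(F)\ge d$ for some $F$ with $|F|=R$. Otherwise, every $F$ with $|F|\le R$ satisfies*

$$\operatorname{def}(F)+\frac{R-|F|}{2}\le d-2.$$

**Proof.** Given a $\kappa$-clique $T$, remove $M_v$ for all $v\in T$. Let $S$ consist of the sets $X_v$ for $v\in T$ and the edge nodes of the clique. Then $|S|-|\operatorname{Nb}(S)|=\kappa(W-g)+\kappa(\kappa-1)=d$.

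Now suppose there is no $\kappa$-clique, and fix $F$ and $S$. Let $T$ be the set of $v$ for which some node of $S$ is adjacent to $Y_v$ in $K$. Let $e(T)$ count the edges of $E$ inside $T$. Then $S$ contains at most $2e(T)$ edge nodes and meets $X_v$ only for $v\in T$. With $f_v=|F\cap M_v|$, we claim that

$$|S\cap X_v|-|\operatorname{Nb}(S)\cap(Y_v\cup Z_v)|\le f_v-g\qquad(v\in T). \tag{5}$$

Suppose first that $|S\cap X_v|\le R$. At least $B-R$ nodes of $Y_v$ remain in $\operatorname{Nb}(S)$, so the left side is at most $2R-B=-g$.

Suppose instead that $|S\cap X_v|>R$. Then $Y_v\subseteq\operatorname{Nb}(S)$. Each of the $W-f_v$ surviving edges of $M_v$ has its left end outside $S$ or its right end in $\operatorname{Nb}(S)$. The left side is thus at most $(B+W-g)-B-(W-f_v)=f_v-g$. This proves (5).

Let $f=\sum_{v\in T}f_v$, so that $f\le\min\{|F|,W|T|\}$. Summing (5) gives

$$|S|-|\operatorname{Nb}(S)|+\frac{R-|F|}{2}\le2e(T)-g|T|+\frac{R+f}{2}.$$

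We bound the right side in three cases.

- If $|T|=\kappa$, then $2e(T)\le\kappa(\kappa-1)-2$, so it is at most $d-2$.
- If $|T|>\kappa$, it is at most $2|E|-g(\kappa+1)+R=R-g\kappa-2\le d-2$.
- If $|T|<\kappa$, then $f\le R-W$, so it is at most $\kappa(\kappa-1)+R-W/2=d-2$. □

**Theorem 4.** *For each fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish the two cases in (3) on matching networks in which every arc has cost one.*

**Proof.** Let $N=|Y_K|+d\ge R$ and $p=(3N)^{\lceil2/\varepsilon\rceil}$. Let $J$ be the graph with edges $a_ib_j$ for $1\le i\le j\le p$.

Form $H$ from the disjoint union of $K$ and $J$ by adding $d+|Y_K|-|X_K|$ left *hubs* and $d$ right hubs. Every hub is adjacent to every node on the opposite side. Both sides of $H$ have $n=p+N$ nodes, and the budget is $R$. Note that $p\le\sqrt{2k}$ and $9N^2\le k^\varepsilon$.

For an edge set $F$, let $F_K$ and $F_J$ be its parts in $K$ and $J$, and put $j=p-\nu(J-F_J)$. The smallest cover of $H-F$ that contains all hubs has size

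$$n+d-\operatorname{def}(F_K)-j. \tag{6}$$

*Case 1: there is a $\kappa$-clique.* Take $F$ from Lemma 6. Then (6) is at most $n$, whereas a cover that omits a hub contains an entire side. Hence the hubs, a minimum cover of $K-F$, and any set $C_h$ from (4) together form a minimum cover. By Lemma 4, the only allowed edges with an end in $J$ are of the form $a_ib_i$. Thus

$$\mathrm{OPT}\le p+N^2\le\sqrt{2k}+k^\varepsilon.$$

*Case 2: there is no $\kappa$-clique.* Let a feasible plan delete an edge set $F$ and $\delta$ nodes, where $|F|+\delta\le R$. Call the remaining graph $H'$. Its smaller side is a cover of size at most $n-\delta/2$.

For $0\le h<j$, the matching $\{a_ib_{i+h}\}$ has $p-h$ edges, so $F_J$ contains at least $j-h$ of them. Therefore $|F_J|\ge j(j+1)/2\ge2j-1$.

Suppose a cover $C$ of $H'$ contains every surviving hub. Adding the deleted nodes gives a cover of $H-F$ that contains all hubs. By (6) and Lemma 6,

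$$|C|\ge n-\delta+2+\frac{R-|F_K|}{2}-\frac{|F_J|+1}{2}\ge n-\frac\delta2+\frac32.$$

It follows that every minimum cover of $H'$ omits a surviving hub.

Fix a maximum matching of $H'$, and mark each node that is matched to an endpoint of an edge of $F$. At most $2|F|$ nodes are marked. Let $ab$ be an edge of $H'$ that is not allowed, with $a$ on the left, and let $C$ be a minimum cover containing $a$ and $b$. Suppose $C$ omits a surviving right hub. The partner of $b$ lies outside $C$, so its edge to that hub belongs to $F$, and $b$ is marked. Symmetrically, if $C$ omits a surviving left hub, then $a$ is marked.

The number of edges that are deleted or not allowed is therefore at most

$$|F|+\delta n+2|F|n\le3Rn\le6Np\le9N\sqrt k\le k^{1/2+\varepsilon}.$$

This gives the second case of (3). □

## 6. Networks with Three or More Layers

Lemma 2 uses the fact that both ends of every special arc are adjacent to a terminal. One additional layer removes the guarantee.

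**Theorem 5.** *Fix $L\ge3$ and an interior special level.*

*(a) For $k\ge2$, the MFNIP method has ratio $k/2$, and this ratio can be achieved in polynomial time.*

*(b) For each fixed $k\ge3$, it is NP-hard to distinguish $\mathrm{OPT}=2$ from $\mathrm{OPT}=k$. No capacity-oblivious procedure has ratio below $k/2$.*

*(c) For each fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $\mathrm{OPT}\le k^\varepsilon$ from $\mathrm{OPT}\ge k-k^\varepsilon$, even with unit capacities, no parallel arcs, and a nonbinding budget.*

**Proof.** (a) Suppose a live special arc $e$ is inactive. By Lemma 1, it enters a minimum cut $S$. An $s$-$t$ path through $e$ leaves $S$ both before and after the special level. A maximum flow saturates both leaving arcs, and none of its paths re-enters $S$. A flow path through the first leaving arc therefore uses a special arc outside $S$, while a flow path through the second uses one inside $S$. Hence $P(F)\le1$ implies $\Lambda(F)=P(F)$.

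The MFNIP method is thus exact when $\mathrm{OPT}\le1$. We can test whether $\Lambda^*=0$ by a minimum-cost cut in $G$. We can test whether $\Lambda^*\le1$ by a minimum-cost cut in $G-e$ for each special arc $e$. The first successful test supplies an optimal plan. If all tests fail, then $\mathrm{OPT}\ge2$ and every feasible plan has ratio at most $k/2$.

(b) In the staircase network with $w=c=2$, replace the single nondiagonal special arc by $k-2$ copies. The proof of Lemma 3 applies unchanged. Now subdivide each middle arc into a path of $L-1$ protected arcs. The network has $L$ layers, and each interior level contains one arc from each of the $k$ paths. The arguments of Theorem 2 give both statements.

(c) In the matching network of the graph $K$ from Lemma 5, replace $xy$ by $q=|E(K)|^{\lceil1/\varepsilon\rceil}$ copies. Subdivide every middle arc into a path of $L-1$ unit-capacity arcs. For each edge of $D$, give the first arc of its path cost one. Protect all other arcs, and set $R=|D|$.

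If $xy$ is allowed in $K-F$, all $q$ special arcs arising from $xy$ are active. Otherwise, none of them is. There are only $|E(K)|-1\le k^\varepsilon$ other special arcs. □

## 7. Conclusions and Future Directions

When the special arcs are all the arcs of one level, the worst-case ratio of the MFNIP method has three regimes. It is one at a terminal level (Lopes da Silva et al. 2025), asymptotically $\sqrt{k/2}$ at the middle level of a two-layer network, and $k/2$ at every other interior level. Unless P = NP, no polynomial-time algorithm improves these leading terms, even by using the capacities that the method ignores.

Two questions remain. For middle-level instances with unbounded width and interdictable terminal arcs, our polynomial-time algorithm may exceed the budget, and we have not determined the best ratio under a strict budget. Our analysis also concerns only the worst case, so it does not explain why the method is so often exactly optimal on random layered networks.
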